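\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\T}{\text{\normalfont T}\xspace}
\newcommand{\F}{\text{\normalfont F}\xspace}
\newcommand{\Fib}{\mathrm{Fib}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\ol}{\overline}

\begin{document}

\title{Erd\H{o}s--Selfridge Theorem for Parity Clauses\\ and for CNFs with Few Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rahman and Watson studied a game in which two players alternately pick and assign the variables of a CNF, with \T trying to satisfy it and \F trying to falsify it. When \T plays first and last, they showed that the smallest $k$-uniform CNF won by \F has between $1.5^k$ and $O(r^k)$ clauses, where $r$ is the golden ratio. They conjectured that $\Theta(r^k)$ is the truth.

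We prove that giving \T the last move forces exponentially many clauses even if each clause is a disjunction of $k$ linearly independent \emph{parities}. One such clause suffices when \F plays last, but when \T plays last, the least number is between $(7/6)^k$ and $2\cdot1.5^k$. We also obtain tight bounds when \T plays last and the number of variables is limited: $\Theta(r^k)$ for ordinary CNFs on at most $\gamma k+1$ variables, where $\gamma\approx1.473$, and $\Theta(1.5^k)$ for parity clauses on at most $2k+1$ variables. With no limit on the number of variables, the conjecture remains open.
\end{abstract}

\section{Introduction}

In 2022, Rahman and Watson \cite{RW} carried the Erd\H{o}s--Selfridge Theorem \cite{ES} from monotone CNFs over to general ones. Two players take turns choosing an unassigned variable and giving it either value. Player \T wants the formula to end up true, and player \F wants it to end up false. Throughout this paper, \T moves first. A monotone CNF with $k$ literals per clause needs $2^k$ clauses before \F can win, no matter who moves last \cite{ES}. For general CNFs, \cite{RW} found two different behaviors:
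\begin{itemize}
\item When \F moves last, $\Theta(\sqrt2^{\,k})$ clauses are necessary and sufficient.
\item When \T moves last, $1.5^k$ clauses are necessary and $O(r^k)$ are sufficient, where $r=(1+\sqrt5)/2$. The upper bound is conjectured to be tight.
\end{itemize}
We know of no published improvement on these bounds. We ask how far the power of the last move extends, and where it can be measured exactly.

When \F moves last, he wins on $(x_1\oplus y_1)\lor\cdots\lor(x_k\oplus y_k)$ by copying each of \T's moves. The $\sqrt2^{\,k}$ upper bound comes from expanding a formula of this shape into a CNF. Suppose we waive the cost of that expansion and let the parity of any set of variables count as a single literal. The resulting \emph{parity clauses} are familiar from resolution over parities \cite{IS}. Now \F needs only one clause if he moves last. Does he still need exponentially many if \T moves last?

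The method of \cite{RW} does not answer this. There, \T uses the last move by setting aside a ``zugzwang'' pair of variables and waiting for \F to touch it. This concedes the values of the pair to \F, which affects only the clauses mentioning those two variables. But a parity literal can mention any number of variables, so each pair that \T sets aside may cost her a literal in every clause. We show that the answer is nevertheless yes.

\begin{theorem}[informal]
Consider formulas in which each clause is a disjunction of $k$ linearly independent parities. The least number of clauses with which \F can win is $1$ if \F plays last, and is between $(7/6)^k$ and $2\cdot1.5^k$ if \T plays last.
\end{theorem}

In particular, the analogue of the golden ratio conjecture fails for parity clauses. The lower bound cannot be extended from linear to quadratic literals, since \F wins on the single clause $(x_1\land y_1)\lor\cdots\lor(x_k\land y_k)$ even when \T plays last.

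For arbitrary boolean functions we can count zeros (falsifying assignments) instead of clauses, and then the answer is exact.

\begin{theorem}[informal]
If \T plays last, then the least number of zeros of a boolean function on $2m+1$ variables where \F can win is $2\cdot3^m$.
\end{theorem}

Together with matching constructions, this makes each of the two constants of \cite{RW} the right answer in a restricted setting.

\begin{theorem}[informal]
Suppose \T plays last. Among $k$-uniform CNFs on at most $\gamma k+1$ variables, where $\gamma\approx1.473$, the least number of clauses with which \F can win is $\Theta(r^k)$. For clauses of $k$ linearly independent parities on at most $2k+1$ variables, it is $\Theta(1.5^k)$.
\end{theorem}

The closest earlier work on parities that we know of is by Ahlroth and Orponen \cite{AO}. They gave approximation strategies for a scoring version of the game in which each constraint is a single parity.

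Most of our effort goes into the $(7/6)^k$ lower bound. Its strategy sets nothing aside, and the key step is that an odd number of variables cannot be perfectly matched. When the number of variables is unrestricted, we do not settle the conjecture of \cite{RW}, and we do not know whether $1.5$ is the right base for parity clauses.

\section{Results}

An instance of the \emph{unordered game} is a set of variables $X$ and a boolean function $f$ on $X$, which need not depend on all of them. Starting with \T, the players alternately assign a bit to an unassigned variable until none is left. \T wins if $f$ evaluates to $1$, and \F wins otherwise. The game is of type $\T\cdots\T$ if $|X|$ is odd and of type $\T\cdots\F$ if $|X|$ is even. We say a player \emph{wins} the instance if that player has a winning strategy.

A \emph{parity clause of width $k$} is a disjunction $L_1\lor\cdots\lor L_k$ of affine functions $L_i\colon\mathbb F_2^X\to\mathbb F_2$ whose linear parts are linearly independent. Its zeros form an affine subspace of codimension $k$. A \emph{$k$-uniform $\oplus$-CNF} is a conjunction of parity clauses of width $k$. A \emph{$k$-uniform CNF} is the special case in which every $L_i$ is a variable or a negated variable.

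\begin{definition}
For $k\ge1$ and $b\in\{\T,\F\}$, let $M^\oplus_{k,\T\cdots b}$ be the fewest clauses in a $k$-uniform $\oplus$-CNF on which \F wins a game of type $\T\cdots b$. For odd $n\ge k$, let $M^\oplus_k(n)$ be the same minimum over games with $|X|=n$, and let $M_k(n)$ be its analogue for $k$-uniform CNFs.
\end{definition}

\setcounter{theorem}{0}
\begin{theorem}[formal]\label{thm:parity}
For all $k\ge1$, we have $M^\oplus_{k,\T\cdots\F}=1$ and $(7/6)^k\le M^\oplus_{k,\T\cdots\T}\le2\cdot1.5^k$.
\end{theorem}

\begin{theorem}[formal]\label{thm:zeros}
For all $m\ge0$, the minimum of $|f^{-1}(0)|$ over instances $(f,X)$ with $|X|=2m+1$ that \F wins is $2\cdot3^m$.
\end{theorem}

We index the Fibonacci numbers so that $\Fib_1=\Fib_2=1$. Recall that $\Fib_{k+2}\le r^{k+1}$.

\begin{theorem}[formal]\label{thm:few}
Let $n=2m+1\ge k\ge1$ and $N=2^k(3/4)^m$. Then
\[N\le M_k(n)\le N+\Fib_{k+2}.\]
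If also $n\le2k+1$, then $N\le M^\oplus_k(n)\le2N$.
\end{theorem}

Let $\gamma=\log(2/r)/\log(2/\sqrt3)\approx1.473$.

\begin{corollary}
For games of type $\T\cdots\T$:
\begin{itemize}
\item The fewest clauses in a $k$-uniform CNF won by \F with $|X|\le\gamma k+1$ is between $r^k$ and $3r^k$.
\item For fixed $\varepsilon>0$ and odd $n$ with $k\le n\le(\gamma-\varepsilon)k$, we have $M_k(n)=(1+o(1))\,2^k(3/4)^{(n-1)/2}$ as $k\to\infty$.
\item The fewest clauses in a $k$-uniform $\oplus$-CNF won by \F with $|X|\le2k+1$ is between $1.5^k$ and $2\cdot1.5^k$.
\end{itemize}
\end{corollary}

\begin{proof}
By the choice of $\gamma$, we have $N=r^k(2/\sqrt3)^{\gamma k+1-n}$. Thus $N\ge r^k$ whenever $n\le\gamma k+1$. The largest such odd $n$ exceeds $\gamma k-1$, so it satisfies $n\ge k$ and $N+\Fib_{k+2}\le(\frac43+r)r^k\le3r^k$. If $n\le(\gamma-\varepsilon)k$, then $\Fib_{k+2}=o(N)$. Finally, $N\ge1.5^k$ whenever $n\le2k+1$, with equality at $n=2k+1$.
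\end{proof}

\section{Upper bounds}

This section proves the upper bounds in all three theorems. Both of \F's strategies are pairings taken from \cite{ES,RW}. Our task is to cover the outcomes of these strategies with few clauses.

\subsection{F plays last}

\begin{lemma}
$M^\oplus_{k,\T\cdots\F}=1$.
\end{lemma}

\begin{proof}
\F cannot win without a clause. The formula $(x_1\oplus y_1)\lor\cdots\lor(x_k\oplus y_k)$ is one parity clause of width $k$ on $2k$ variables. \F falsifies it by answering each move with the same value on the other variable of the pair.
\end{proof}

\subsection{T plays last}

Let $X_m=\{x_0,x_1,y_1,\ldots,x_m,y_m\}$. Let $S_m$ be the set of assignments to $X_m$ with $(x_i,y_i)\ne(1,1)$ for all $1\le i\le m$. Since $|S_m|=2\cdot3^m$, the next lemma gives the upper bound in Theorem~\ref{thm:zeros}.

\begin{lemma}\label{lem:pairing}
In the game on $X_m$, \F can force the final assignment to lie in $S_m$.
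\end{lemma}

\begin{proof}
If \T has just assigned $1$ to a variable whose partner is unassigned, then \F assigns $0$ to the partner. Otherwise he assigns $0$ to any unassigned variable. Before each of \T's moves, every pair containing a $1$ also contains a $0$, so she never creates $(1,1)$.
\end{proof}

It therefore suffices to find few clauses such that every point of $S_m$ falsifies one of them. For ordinary clauses, we view the Fibonacci construction of \cite{RW} as a decision tree and let it run out of pairs early.

\begin{lemma}
If $n=2m+1\ge k$, then $M_k(n)\le2^k(3/4)^m+\Fib_{k+2}$.
\end{lemma}

\begin{proof}
Read an assignment in two phases. In the first phase, for $i=1,\ldots,m$, query $x_i$, and query $y_i$ as well if $x_i=1$. In the second phase, query the remaining variables in a fixed order. For $z\in S_m$, let $C_z$ be the clause of width $k$ whose zeros are the assignments that agree with $z$ on its first $k$ queries. Two such clauses are either equal or have no common zero. We count them in two groups:
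\begin{itemize}
\item Suppose the first phase on $z$ makes at most $k$ queries. Then all $2^{n-k}$ zeros of $C_z$ lie in $S_m$. So there are at most $2\cdot3^m/2^{n-k}=2^k(3/4)^m$ such clauses.
\item Suppose the first phase on $z$ makes more than $k$ queries. The first $k$ answers determine $C_z$, and they contain no two consecutive $1$s. There are $\Fib_{k+2}$ such strings.\qedhere
\end{itemize}
\end{proof}

An ordinary literal can select two of the three outcomes $00,01,10$ of a pair in two ways, namely $x_i=0$ and $y_i=0$. Parities supply the missing third way, $x_i\oplus y_i=1$. This turns our task into a covering problem posed by Leader, which was recently solved by Kuang and Wang \cite{KW}; see also Barnes and Jaffe \cite{BJ}.

\begin{fact}[\cite{KW}]\label{fact:cover}
For every $j\ge0$, the set $\{0,1,2\}^j$ is a union of at most $2\cdot1.5^j-1$ boxes $A_1\times\cdots\times A_j$, where each $A_i$ is a two-element subset of $\{0,1,2\}$.
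\end{fact}

\begin{lemma}\label{lem:upper-parity}
If $n=2m+1$ and $m\le k\le n$, then $M^\oplus_k(n)\le2\cdot2^k(3/4)^m$.
\end{lemma}

\begin{proof}
If $k=n$, use one clause for each of the $2\cdot3^m=2^k(3/4)^m$ points of $S_m$. Otherwise let $j=2m-k$, so $0\le j\le m$. By Fact~\ref{fact:cover}, cover the outcomes $\{00,01,10\}^j$ of the first $j$ pairs with at most $2\cdot1.5^j$ boxes. Each box is defined by one affine equation per pair. Combine each box with each of the $3^{m-j}$ outcomes of the remaining pairs, using two equations for each of those pairs. Every combination is defined by $j+2(m-j)=k$ independent equations, so it is the zero set of a parity clause of width $k$. These zero sets cover $S_m$, and their number is at most $2\cdot1.5^j\cdot3^{m-j}=2\cdot2^k(3/4)^m$.
\end{proof}

Taking $m=k$ gives the upper bound on $M^\oplus_{k,\T\cdots\T}$ in Theorem~\ref{thm:parity}. This construction only uses parities of at most two variables.

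\section{Lower bounds}

\subsection{Notation}

From now on, \emph{literal} always means a variable or its negation, and to \emph{play} a literal $\ell$ is to assign $\ell=1$. A \emph{round} is an unordered pair $R=\{\ell,\ell'\}$ of literals on two distinct unassigned variables. We write $f[\ell]$ and $f[R]$ for the restrictions of $f$ obtained by playing these literals. They are functions of the variables that remain. Note that $f[R]$ does not depend on who played which literal of $R$.

We identify a parity clause with its zero set $V$, an affine subspace of $\mathbb F_2^Y$, where $Y$ is the set of unassigned variables. Thus $V[\ell]$ consists of the points of $V$ with $\ell=1$, with that coordinate deleted, and $V[R]$ is defined likewise. A $\oplus$-CNF is a multiset of clauses. We discard a clause when its zero set becomes empty, since it is then satisfied. When a clause $V$ is understood, $\equiv$ denotes equality of functions on $V$.

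\subsection{Counting zeros}

\begin{lemma}\label{lem:zeros}
If $|X|=2m+1$ and \F wins $(f,X)$, then $f$ has at least $2\cdot3^m$ zeros.
\end{lemma}

The proof uses the zugzwang idea of \cite{RW}. When we count zeros rather than clauses, it loses nothing.

\begin{proof}
We use induction on $m$. If $m=0$, then \T chooses the whole assignment, so both assignments are zeros. Now let $m\ge1$ and $s=2\cdot3^{m-1}$.

Let $\ell$ be a literal that is true in as few zeros of $f$ as possible. Let $\ell'$ be a winning reply for \F when \T opens with $\ell$. Let $z_{ab}$ be the number of zeros with $\ell=a$ and $\ell'=b$. It suffices to prove three inequalities:
\begin{itemize}
\item $z_{11}\ge s$. This holds by induction, since \F wins $f[\{\ell,\ell'\}]$.
\item $z_{00}\ge s$. Comparing $\ell$ with $\ol{\ell'}$ gives $z_{11}+z_{10}\le z_{10}+z_{00}$, so $z_{00}\ge z_{11}$.
\item $z_{10}+z_{01}\ge s$. The function $g=f[\{\ell,\ol{\ell'}\}]\land f[\{\ol\ell,\ell'\}]$ on the other $2m-1$ variables has at most $z_{10}+z_{01}$ zeros. By induction, we only need to show that \F wins $g$. Suppose instead that \T wins $g$. In the game on $f$, let her follow that strategy on the other variables, and when \F assigns one of $\ell,\ell'$, let her immediately give the other the opposite value. She never has to touch this pair first, because she starts on the other variables and their number is odd. The game ends with $g=1$ and $\ell\ne\ell'$, hence with $f=1$. This contradicts the assumption that \F wins $f$.\qedhere
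\end{itemize}
\end{proof}

This completes Theorem~\ref{thm:zeros}. A parity clause of width $k$ on $2m+1$ variables has $2^{2m+1-k}$ zeros, so \F needs at least $2\cdot3^m/2^{2m+1-k}=2^k(3/4)^m$ such clauses. This completes Theorem~\ref{thm:few}.

\subsection{Parity clauses on any number of variables}

Counting zeros says nothing once the number of variables is a large multiple of $k$. The following criterion has no such limitation, and it implies the lower bound in Theorem~\ref{thm:parity}.

\begin{lemma}\label{lem:main}
Let $\varphi$ be a $\oplus$-CNF on an odd number of variables, with clauses of widths $k_1,\ldots,k_M$. If $\sum_i(6/7)^{k_i}<1$, then \T has a winning strategy whose moves can be computed in polynomial time.
\end{lemma}

\begin{proof}
As in \cite{ES,RW}, we use a potential function. Say a variable is \emph{fixed} in a clause $V$ if it is constant on $V$, and let $\fix(V)$ be the number of fixed variables. Define
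\[p(V)=(6/7)^{\codim V}\,(5/6)^{\fix(V)},\qquad p(\emptyset)=0,\qquad p(\psi)=\sum_{V\in\psi}p(V).\]
The second factor rewards \T for shrinking an equation down to a single variable, where she has a chance to violate it.

\begin{claim}\label{clm:safe}
Let $\psi$ be a $\oplus$-CNF on $Y$, where $|Y|\ge3$ is odd. Then there is a literal $\ell$ such that $p(\psi[R])\le p(\psi)$ for every round $R$ containing $\ell$.
\end{claim}

Initially $p(\varphi)<1$. While at least three variables remain, \T plays a literal given by Claim~\ref{clm:safe}, so the potential is still below $1$ after \F's reply. She can find this literal by trying all rounds and computing their potentials with Gaussian elimination.

When one variable remains, a clause with two zeros has potential $1$, and a clause with one zero has potential $5/7$. So at most one clause is left, and it has only one zero. \T assigns the other value and wins. It remains to prove Claim~\ref{clm:safe}.
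\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:safe}]
Call a round $R$ \emph{bad} if $p(\psi[R])>p(\psi)$, and suppose for contradiction that every literal belongs to a bad round. We will find a weighted average of bad rounds that increases the potential of no clause at all.

The main obstacle is \F's copying strategy. Call $\{\ell,\ell'\}$ and $\{\ol\ell,\ol{\ell'}\}$ a \emph{twin pair} if both rounds are bad. Averaging over one twin pair is useless, since both rounds hand \F the equation $\ell=\ell'$. To compensate, we need to mix in rounds that touch just one of the two variables. Say a variable, or a literal on it, is \emph{covered} if that variable appears in a twin pair. We look for one of three configurations:
\begin{itemize}
\item A \emph{fork} consists of two different twin pairs with a variable in common.
\item A \emph{loop} is a sequence of bad rounds $R_i=\{\ol{\ell_{i-1}},\ell_i\}$ for $i=1,\ldots,s$, where $s\ge2$, $\ell_s=\ell_0$, and no $\ell_i$ is covered.
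\item A \emph{bridge} is a sequence of bad rounds $R_i=\{\ol{\ell_{i-1}},\ell_i\}$ for $i=1,\ldots,s$, where $s\ge2$, the literals $\ell_0$ and $\ell_s$ are covered, and $\ell_1,\ldots,\ell_{s-1}$ are not.
\end{itemize}
Variables and rounds may repeat within a loop or a bridge. For a clause $V$ and a round $R$, define the \emph{multiplier} $\mu_V(R)=p(V[R])/p(V)$. We need two propositions, whose proofs follow this one.

\begin{proposition}\label{prop:exists}
If $|Y|$ is odd and every literal belongs to a bad round, then there is a fork, a loop, or a bridge.
\end{proposition}

\begin{proposition}\label{prop:average}
If there is a fork, a loop, or a bridge, then there are nonnegative weights $W(R)$ on the bad rounds, not all zero, such that $\sum_RW(R)(\mu_V(R)-1)\le0$ for every clause $V$.
\end{proposition}

With these weights we get the contradiction
\[0<\sum_RW(R)\bigl(p(\psi[R])-p(\psi)\bigr)=\sum_{V\in\psi}p(V)\sum_RW(R)\bigl(\mu_V(R)-1\bigr)\le0.\qedhere\]
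\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exists}]
Suppose there is no fork. Then the twin pairs split the covered variables into disjoint sets of size two. Since $|Y|$ is odd, some variable $x$ is not covered.

Put $a_0=x$. As long as $a_i$ is not covered, choose a literal $a_{i+1}$ such that $\{\ol{a_i},a_{i+1}\}$ is bad. If this never stops, then $a_i=a_j$ for some $i<j$. Consecutive literals are on different variables, so $j-i\ge2$ and we have a loop. Otherwise the sequence stops at a covered literal $a_s$ with $s\ge1$.

Repeat the process from $b_0=\ol x$. Again we either get a loop or stop at a covered literal $b_t$ with $t\ge1$. In the latter case, the literals
\[\ol{b_t},\ \ldots,\ \ol{b_1},\ x,\ a_1,\ \ldots,\ a_s\]
define a bridge, since two consecutive literals $\ol{b_{i+1}},\ol{b_i}$ give the bad round $\{b_{i+1},\ol{b_i}\}$.
\end{proof}

Before proving Proposition~\ref{prop:average}, we work out the multipliers. Consider one clause $V$ and write $\mu$ for $\mu_V$. Two distinct variables are \emph{linked} if neither is fixed but their sum is constant on $V$. The variables that are not fixed fall into classes of mutually linked variables. For a literal $\ell$, define
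\[w(\ell)=\begin{cases}
7/5&\text{if }\ell\equiv1,\\
0&\text{if }\ell\equiv0,\\
5/6&\text{if the variable of $\ell$ is linked to some other variable},\\
1&\text{otherwise}.
\end{cases}\]
Call a round $\{\ell,\ell'\}$ a \emph{gift} if its two variables form a class of size exactly two and $\ell\equiv\ell'$. In a twin pair, either both rounds are gifts or neither is.

\begin{proposition}\label{prop:mult}
Let $R=\{\ell,\ell'\}$ be a round.
\begin{itemize}
\item[(a)] If its variables are not linked to each other, then $\mu(R)\le w(\ell)w(\ell')$.
\item[(b)] If $R$ is a gift, then $\mu(R)=7/6$.
\item[(c)] If its variables are linked to each other and $R$ is not a gift, then either $\mu(R)=0$, or their class has size at least three and $\mu(R)<1$.
\end{itemize}
\end{proposition}

\begin{proof}
First consider playing $\ell$ alone. If $\ell\equiv0$, then $V[\ell]$ is empty. If $\ell\equiv1$, then $\codim$ and $\fix$ each drop by one, so the potential is multiplied by $\frac76\cdot\frac65=\frac75$. Otherwise the codimension is unchanged. In this last case, the variables that become fixed are exactly those linked to the variable of $\ell$, because the only nonconstant affine functions on $V$ that are constant on $V\cap\{\ell=1\}$ are $\ell$ and $\ol\ell$. So the potential is multiplied by $(5/6)^{c-1}$, where $c$ is the size of the class. In all cases $p(V[\ell])\le w(\ell)p(V)$.

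For (a), we may assume $V[\ell]$ is nonempty. It suffices to show that $w(\ell')$ does not increase when $V$ is replaced by $V[\ell]$. If the variable of $\ell'$ was fixed, it keeps its value. If it was not fixed, it does not become fixed, and it remains linked to every variable it was linked to before.

Now suppose the two variables lie in one class of size $c\ge2$. If $\ell\equiv\ol{\ell'}$, then $\mu(R)=0$. If $\ell\equiv\ell'$, then $\ell'$ is identically $1$ on $V[\ell]$, so $\mu(R)=(5/6)^{c-1}\cdot\frac75$. This equals $7/6$ for $c=2$ and is at most $35/36$ for $c\ge3$, which proves (b) and (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
In each case we choose the weights without reference to $V$, and then check the inequality for an arbitrary clause $V$.

\medskip\noindent\textbf{Forks.}
Write the twin pairs as $\{\ell,\ell'\},\{\ol\ell,\ol{\ell'}\}$ and $\{\ell,\ell''\},\{\ol\ell,\ol{\ell''}\}$, where $\ell'\ne\ell''$. Give each of the four rounds weight $1$. We must show that their multipliers sum to at most $4$.

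If the variable of $\ell$ is fixed, then two multipliers are $0$ and the other two are at most $49/25$. So suppose it is not fixed. Every literal $h$ has $w(h)+w(\ol h)\le2$. By Proposition~\ref{prop:mult}, a twin pair therefore contributes at most $2w(\ell)\le2$ in case (a), exactly $7/3$ in case (b), and less than $2$ in case (c). We are done unless one twin pair, say the first, consists of gifts. Then $w(\ell)=5/6$, and the variable of $\ell$ is linked only to that of $\ell'$. If $\ell''=\ol{\ell'}$, the second twin pair contributes $0$. Otherwise it is in case (a) and contributes at most $5/3$. The total is at most $7/3+5/3=4$.

\medskip\noindent\textbf{Weights for loops and bridges.}
In a loop, every $R_i$ gets weight $5/4$. In a bridge, $R_1$ and $R_s$ get weight $1$, every other $R_i$ gets weight $5/4$, and we attach a \emph{cap} at each end as follows. Let $h=\ell_0$ at the first end and $h=\ol{\ell_s}$ at the last end, so the adjacent round contains $\ol h$. Since $h$ is covered, there is a twin pair $\{h,h^*\},\{\ol h,\ol{h^*}\}$. The cap consists of these two rounds, with weights $0.7$ and $0.3$ respectively. If a round is used several times, its weights add up.

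The \emph{pieces} are $R_1,\ldots,R_s$ and the caps. The \emph{excess} of a piece is its contribution to $\sum_RW(R)(\mu(R)-1)$. Consecutive pieces meet at a \emph{joint}, where they \emph{hold} complementary literals. Each joint has two parameters $u,v$:
\begin{itemize}
\item At an \emph{inner} joint, $R_i$ holds $\ell_i$ and $R_{i+1}$ holds $\ol{\ell_i}$ (cyclically, in a loop). Here $(u,v)=(\frac35,\frac18)$.
\item At an \emph{outer} joint, a cap holds $h$ and the adjacent round holds $\ol h$. Here $(u,v)=(\frac25,\frac16)$.
\end{itemize}

Call a cap a gift if its rounds are gifts. Two pieces that meet at a joint are never both gifts. At an inner joint, two gifts would have to be $\{\ol{\ell_{i-1}},\ell_i\}$ and $\{\ol{\ell_i},\ell_{i-1}\}$. These form a twin pair, but $\ell_i$ is not covered. At an outer joint, two gifts would have to involve the same two variables. But both variables of the cap are covered, while the adjacent round has a variable that is not.

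At each of its joints, a piece receives an \emph{allowance} of
\[\begin{cases}
+u&\text{if the literal it holds is identically $1$ on $V$},\\
-u&\text{if the literal it holds is identically $0$ on $V$},\\
+v&\text{if the piece is a gift},\\
-v&\text{if the other piece at the joint is a gift},\\
0&\text{otherwise}.
\end{cases}\]
These cases are mutually exclusive, by the previous paragraph and because a gift has no fixed variable. The two allowances at each joint cancel. So it suffices to show that the excess of each piece is at most the sum of its allowances.

\medskip\noindent\textbf{The excess of a cap.}
The excess is $\nu-1$, where $\nu=0.7\,\mu(\{h,h^*\})+0.3\,\mu(\{\ol h,\ol{h^*}\})$.
\begin{itemize}
\item If $h\equiv1$, then $\nu\le0.7\cdot\frac{49}{25}\le1+\frac25$. If $h\equiv0$, then $\nu\le0.3\cdot\frac{49}{25}\le1-\frac25$.
\item If the cap is a gift, then $\nu=1+\frac16$.
\item Suppose its variables are linked to each other but it is not a gift. Then $\nu<1$. The adjacent round is not a gift, since the variable of $h$ is linked to a covered variable. So the allowance is $0$.
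\item In the remaining case, $w(h)=w(\ol h)\le1$ and Proposition~\ref{prop:mult}(a) gives
\[\nu\le w(h)\bigl(0.7\,w(h^*)+0.3\,w(\ol{h^*})\bigr)\le w(h),\]
using $0.7\cdot\frac75\le1$. If the adjacent round is a gift, then $w(h)=1-\frac16$ and the allowance is $-\frac16$. Otherwise the allowance is $0$.
\end{itemize}

\medskip\noindent\textbf{The excess of a round $R_i$.}
Let $\omega$ be the weight of this piece, and let $(u,v)$ and $(u',v')$ be the parameters of its two joints. Either $\omega=\frac54$ and both joints are inner, or $\omega=1$ and there is one joint of each kind. In both cases,
\begin{equation}\label{eq:params}
\tfrac{24}{25}\omega\le u+u'\le\omega,\qquad u,u'\ge\tfrac25\omega,\qquad \tfrac16\omega\le v+v'\le\tfrac{11}{36}\omega,\qquad v,v'\le\tfrac16\omega.
\end{equation}
Three cases are immediate:
\begin{itemize}
\item If $\mu(R_i)=0$, then the excess is $-\omega$, and the allowances sum to at least $-u-u'\ge-\omega$.
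\item If $R_i$ is a gift, then the excess is $\frac16\omega\le v+v'$.
\item If $\mu(R_i)\ne0$ and the variables of $R_i$ lie in one class of size at least three, then the excess is negative. No neighboring piece is a gift, so both allowances are $0$.
\end{itemize}
Otherwise Proposition~\ref{prop:mult}(a) applies, and neither literal of $R_i$ is identically $0$. Each of the two literals then has one of three types. It has type $+$ if its allowance is positive, in which case $w=7/5$. It has type $\circ$ if its allowance is $0$, in which case $w\le1$. It has type $-$ if its allowance is negative, in which case the neighboring piece is a gift and $w=5/6$. Since \eqref{eq:params} is symmetric in the two joints, there are six combinations to check:
\[\renewcommand{\arraystretch}{1.4}
\begin{array}{r|cccccc}
\text{types}&(+,+)&(+,\circ)&(+,-)&(\circ,\circ)&(\circ,-)&(-,-)\\\hline
\text{upper bound on the excess}&\frac{24}{25}\omega&\frac25\omega&\frac16\omega&0&-\frac16\omega&-\frac{11}{36}\omega\\
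\text{sum of the allowances}&u+u'&u&u-v'&0&-v'&-v-v'
\end{array}\]
By \eqref{eq:params}, in every column the bound on the excess is at most the sum of the allowances. (For the third column, $u-v'\ge\frac7{30}\omega$.) This proves Proposition~\ref{prop:average}, and with it Lemma~\ref{lem:main} and Theorem~\ref{thm:parity}.
\end{proof}

\begin{thebibliography}{KW26}

\bibitem[AO12]{AO}
Lauri Ahlroth and Pekka Orponen.
Unordered constraint satisfaction games.
In \emph{Mathematical Foundations of Computer Science (MFCS)}, pages 64--75. Springer, 2012.

\bibitem[BJ26]{BJ}
Douglas Barnes and Sean Jaffe.
Cubes in the torus.
arXiv:2608.16883, 2026.

\bibitem[ES73]{ES}
Paul Erd\H{o}s and John Selfridge.
On a combinatorial game.
\emph{Journal of Combinatorial Theory, Series A}, 14(3):298--301, 1973.

\bibitem[IS20]{IS}
Dmitry Itsykson and Dmitry Sokolov.
Resolution over linear equations modulo two.
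\emph{Annals of Pure and Applied Logic}, 171(1), 2020.

\bibitem[KW26]{KW}
Peiru Kuang and Yan Wang.
Covering the ternary cube by binary subcubes.
arXiv:2608.13252, 2026.

\bibitem[RW22]{RW}
Md Lutfar Rahman and Thomas Watson.
Erd\H{o}s--Selfridge theorem for nonmonotone CNFs.
In \emph{18th Scandinavian Symposium and Workshops on Algorithm Theory (SWAT)}, volume 227 of LIPIcs, pages 31:1--31:11, 2022. arXiv:2201.00968.

\end{thebibliography}

\end{document}
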